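\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\Eaux}{\E_{\mathrm{aux}}}
\newcommand{\Esam}{\E_{\mathrm{sam}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Restricted Isometries from a Single Orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that one orbit of a chaotic group endomorphism samples sparse
trigonometric polynomials almost as efficiently as independent points do.
Let $T$ be an exact endomorphism of a compact abelian group, such as the
doubling map or a Bernoulli shift. Fix any $N$ characters $\gamma$ and any $m$
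times $r$, and draw one Haar-random point $\omega$. The matrix
$m^{-1/2}(\gamma(T^r\omega))_{r,\gamma}$ then has restricted isometry constant
$\delta_K\leq\delta$, except with probability $\eta$, as soon as
\[
    m\geq C\delta^{-2}K\log^4(eK)\log(2N/\eta).
\]
The constant is universal, and neither the size of the frequencies nor a mixing
time appears. For a toral endomorphism, a bound of this form, with one more
logarithm of $K/\delta$ and a constant depending on the map, holds if and only
if the map is ergodic. The proof combines Maurey sampling of partial-shift
matrices with a causal filter that removes the sampling noise while preserving
a martingale structure.
\end{abstract}

\section{Introduction}

A matrix has the restricted isometry property (RIP) of Cand\`es and
Tao~\cite{ct05} if it acts almost isometrically on all $K$-sparse vectors. Two
basic structured ensembles achieve this with a number of rows nearly linear in
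$K$. In the first, $N$ characters are evaluated at independent random
points~\cite{rv08,hr17,bik26}. In the second, the rows are shifts of a single
random sequence. Krahmer--Mendelson--Rauhut~\cite{kmr14} treated arbitrary
prescribed shifts, and Song~\cite{son26} lowered their row count for Gaussian
generators to $m\gtrsim\delta^{-2}K\log^2(eK)\log(2N)\log(em)$.

Both ensembles have the form $(\gamma(T^r\omega))_{r,\gamma}$, where $T$ is a
shift and $\omega$ is a random sequence. In both, each function $\gamma$ reads
only one coordinate of $\omega$. It is natural to ask whether that restriction
is needed. The simplest test is the doubling map, for which the matrix is
\begin{equation}
\label{eq:doubling}
    m^{-1/2}\big(\exp(2\pi\mathrm i\,k\,2^r\omega)\big)_{r\in\Omega,\ k\in\Lambda},
    \qquad \omega\text{ uniform on }[0,1].
\end{equation}
For one fixed regular function $f$, Kac~\cite{kac46} showed that
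$\sum_r f(2^r\omega)$ obeys a central limit theorem. The RIP requires control
of $\sum_r|f(2^r\omega)|^2$ for all sparse $f$ at once. Two standard routes are
available. Bounding the Gram matrix entrywise gives $m\gtrsim K^2\log N$.
Thinning the orbit until its points are nearly independent multiplies the
independent row count by the mixing time, which is at least of order
$\log\max_{k\in\Lambda}|k|$ and is not bounded in terms of $K$ and $N$.

We show that both losses can be avoided. For every exact endomorphism of every
compact abelian group, every set of $N$ characters, and every prescribed set of
times, it suffices to have
\[
    m\gtrsim\delta^{-2}K\log^4(eK)\log(2N).
\]
The argument also covers invertible systems such as the cat map.

Our starting point is the observation of~\cite{son26} that Maurey's method can
be run on the partial-shift matrices themselves, with no Fourier
diagonalization. For an orbit, these matrices carry random phases, so no such
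diagonalization exists. The phases also depend on the randomness that drives
the process, so the usual choice of net points destroys the martingale
structure. We replace the net by an explicit causal filter. Its error is
controlled by a restricted isometry constant for a larger dictionary on the
same orbit, and this leads to an inequality that bounds itself.

\subsection{Our results}

\begin{definition}[Restricted isometry constant]
For $A\in\mathbb C^{m\times N}$, let $\delta_K(A)$ be the supremum of
$|\|Ax\|_2^2-1|$ over unit vectors $x\in\mathbb C^N$ with at most $K$ nonzero
coordinates.
\end{definition}

\begin{definition}[Orbit matrix]
Let $T$ be a continuous surjective endomorphism of a compact metrizable abelian
group $G$. Given a set $\Lambda$ of $N$ characters of $G$ and a set $\Omega$ of
$m$ nonnegative integers, put
\[
    A_{\Omega,\Lambda}(\omega)
    :=\frac1{\sqrt m}\big(\gamma(T^r\omega)\big)_{r\in\Omega,\ \gamma\in\Lambda}.
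\]
The point $\omega$ has Haar distribution, and $\Omega,\Lambda$ are
deterministic. The map $T$ is \emph{exact} if the trivial character is the only
one that factors through $T^r$ for every $r\geq0$.
\end{definition}

\begin{theorem}[Main result, exact endomorphisms]
\label{thm:exact}
For some universal $C>0$, every exact $T$, all $\Omega,\Lambda$, all
$1\leq K\leq N$, and all $\delta,\eta\in(0,1)$, the condition
\[
    m\geq C\delta^{-2}K\log^4(eK)\log(2N/\eta)
\]
implies $\Pr_\omega[\delta_K(A_{\Omega,\Lambda}(\omega))\leq\delta]\geq1-\eta$.
\end{theorem}

Automorphisms of a nontrivial group are never exact. On tori we can
characterize all the maps that work. Recall that a nonsingular integer matrix
acts ergodically on the torus precisely when none of its eigenvalues is a root
of unity.

\begin{theorem}[Main result, toral endomorphisms]
\label{thm:torus}
Let $T$ be a nonsingular integer matrix acting on $\mathbb R^D/\Z^D$. If $T$ is
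ergodic, the conclusion of Theorem~\ref{thm:exact} holds whenever
\[
    m\geq C_T\delta^{-2}K\log^4(eK)\log(eK/\delta)\log(2N/\eta),
\]
where $C_T$ depends only on $T$. If $T$ is not ergodic, there are $K$ and
$\Lambda$ for which $\delta_K(A_{\Omega,\Lambda}(\omega))\geq1$ for all $\Omega$
and $\omega$.
\end{theorem}

\paragraph{Examples.}
Theorem~\ref{thm:exact} applies to Eq.~\eqref{eq:doubling} for any $N$ integer
frequencies, and with any integer base $q\geq2$ in place of $2$. Using the
frequencies $\pm k$ and order $2K$, it gives the same row count for any $N$
normalized Chebyshev polynomials along an orbit of $u\mapsto2u^2-1$ started
from the arcsine law. For the shift on a sequence $g$ of independent signs, it
applies to the matrix with entries $m^{-1/2}\prod_{j\in S}g_{r+j}$, where $S$
ranges over any $N$ finite sets, of any size and diameter.
Theorem~\ref{thm:torus} does not assume hyperbolicity.

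\paragraph{Comparison with independent sampling.}
Every matrix with a sufficiently small constant $\delta_K$ has
$m\gtrsim K\log(eN/K)$ rows~\cite[Chapter~10]{fr13}. At fixed distortion, both
theorems are therefore optimal up to a power of $\log(eK)$. For independently
sampled rows of a flat orthogonal transform, Burstein--Iosevich--Krause~\cite{bik26}
obtain $K\log(2K)\log(2eN/K)$ rows, improving on Haviv--Regev~\cite{hr17} and
matching the Walsh lower bound of B{\l}asiok et al.~\cite{bllmr23} in its range.
We lose further powers of $\log K$, and we do not claim that the exponent $4$
is sharp. In particular, thinning remains competitive when the mixing time is
at most a small power of $\log K$.

\paragraph{Partial circulant matrices.}
Taking singletons $S$ in the shift example gives partial random Toeplitz
matrices, up to the order of the columns. These are the nonperiodic
counterparts of the matrices in~\cite{kmr14,son26}, and we keep the quantifiers
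of those papers: the rows are prescribed before the draw. Their proofs write
$Ax=V_xg$ with $V_x$ deterministic and estimate a chaos of order two. For
general $S$, the order of the chaos is unbounded, and the constants in iterated
decoupling grow with it.

\paragraph{Other dependent designs.}
Kekatos--Giannakis~\cite{kg11} prove the RIP for second-order Volterra filters
with uniform input from $m\gtrsim K^2\log N$ samples. Yu et al.~\cite{ybzs10}
fill a sensing matrix with well-separated samples of a logistic orbit, which is
a form of thinning. Ho--Schaeffer--Tran--Ward~\cite{hstw20} study polynomial
recovery from weakly dependent data under concentration hypotheses on the
process. These results do not give a nearly linear row count that is uniform in
the frequencies.

\section{A causal Maurey approximation for orbit matrices}

\paragraph{Notation.}
An unmarked $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm
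of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Inner products are linear
in the second argument. We write $\|Y\|_{L^p}:=(\E|Y|^p)^{1/p}$. The letter $C$
stands for universal constants, not always the same.

Table~\ref{tab:comparison} compares our argument with the circulant one. Besides
Maurey's method~\cite{pis81}, we use several known ideas: sequential
symmetrization by ghost samples~\cite{rst15}, the exponential inequality for
conditionally symmetric variables~\cite{dlp99}, and the dyadic decomposition of
a triangular matrix that goes back to Rademacher and Menshov. Causal
approximation in operator norm is the goal of online principal component
analysis~\cite{kl15}, which suggested the role of our filter. The forms of
these tools that we need are proved below.

\begin{table}[ht]
\centering
\caption{The circulant argument and its replacement for orbits.}
\label{tab:comparison}
\small
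\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
\textbf{Step}&\textbf{Circulant matrices~\cite{kmr14,son26}}&\textbf{Orbit matrices}\\
\hline
Process&Chaos of order two&Martingale for each cross term\\
Maurey atoms&Fixed partial shifts&Partial shifts with random phases\\
Sampling noise&Removed by recentering the net&Removed by a causal filter\\
Error term&Operator-norm radius&RIP constant of a larger dictionary\\
Conclusion&Entropy integral&Chaining and self-bounding\\
\hline
\end{tabular}
\end{table}

Both main theorems follow from one statement about the dual group.

\begin{definition}[Expanding automorphism]
Let $\beta>1$. An automorphism $\sigma$ of a countable abelian group $\Gamma$ is
\emph{$\beta$-expanding} if there is an even subadditive function
$|\cdot|:\Gamma\to[0,\infty)$, vanishing exactly at $0$, such that
$|\sigma\gamma|\geq\beta|\gamma|$ for all $\gamma$ and
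$\gamma\mapsto\exp(-|\gamma|^2)$ is positive definite.
\end{definition}

\begin{theorem}
\label{thm:general}
Let $\sigma$ be $\beta$-expanding, and let $\chi$ be a Haar-random character of
$\Gamma$. Let $\Lambda\subset\Gamma$ have $N\geq K$ elements, let
$\Omega\subset\Z$ have $m$ elements, and put
$A:=m^{-1/2}(\chi(\sigma^r\gamma))_{r\in\Omega,\gamma\in\Lambda}$. For
$\delta,\eta\in(0,1)$, we have $\Pr[\delta_K(A)\leq\delta]\geq1-\eta$ whenever
\[
    m\geq C\delta^{-2}K\log^4(eK)\log(2N/\eta)
    \Big(1+\frac{\log(eK/\delta)}{\log\beta}\Big).
\]
\end{theorem}

\subsection{The filter}

The first lemma concerns arbitrary contractions. It modifies a Maurey average
so that it is still accurate on each fixed vector, but has small output on a
matrix $\mathsf A$ whenever the quantities $M_n$ below are small.

\begin{lemma}
\label{lem:filter}
For each integer $\ell\geq1$ there is a kernel
$\psi:\{1,\ldots,2^\ell\}^2\to[0,4]$, with $\psi(v,v')=0$ for $v<v'$, that has
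the following property. Let $(B_i)$ be finitely many contractions of a
finite-dimensional Hilbert space, with labels $v_i\in\{1,\ldots,2^\ell\}$. Let
$\pi$ be a probability vector and $\hat\pi$ the empirical law of $L$ independent
samples from $\pi$. Put
\[
    V:=\sum_i\pi_iB_i,\qquad \hat V:=\sum_i\hat\pi_iB_i,\qquad
    P:=\nu\sum_{i,i'}\hat\pi_i\hat\pi_{i'}\psi(v_i,v_{i'})B_i^*B_{i'},\qquad
    \nu:=\frac L{768e\ell}.
\]
Then $P+P^*\succeq0$, and $\Phi:=(P(I+P)^{-1})^\ell\hat V^*$ satisfies, for every
vector $y$ and matrix $\mathsf A$,
\begin{align}
    \E\|(\Phi-V^*)y\|^2&\leq C\ell^2\|y\|^2/L,\label{eq:accuracy}\\
    \E\|\Phi\mathsf A\|_F^2&\leq C\ell^2\sum_{n=0}^{2\ell}4^{-n}M_n^2
    +C4^{-\ell}\|\mathsf A\|_F^2.\label{eq:denoise}
\end{align}
Here $W_{i_1,\ldots,i_n}:=\cdots B_{i_3}^*B_{i_2}B_{i_1}^*$ denotes an alternating
word with $n$ factors, and
\[
    M_n:=\max_{i_1,\ldots,i_n}\ \max_{|c_i|\leq1}
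    \Big\|\sum_ic_i\pi_iW_{i_1,\ldots,i_n,i}\,\mathsf A\Big\|_F.
\]
\end{lemma}

\begin{proof}
\emph{The kernel.} Take orthonormal vectors $e_Q$ indexed by the dyadic
intervals $Q$ of $Q_0:=\{1,\ldots,2^\ell\}$. Let $h(Q)\in\{0,\ldots,\ell\}$ be the
depth of $Q$, and let $Q^-,Q^+$ be its lower and upper halves. Define
\[
    \phi_v:=e_{Q_0}+\ell^{-1/2}\sum_{Q\ni v,\ Q\neq Q_0}e_Q,\qquad
    J:=I+\sum_{h(Q)<\ell}(\ell+h(Q))(e_{Q^+}e_{Q^-}^*-e_{Q^-}e_{Q^+}^*).
\]
The summands in $J$ are skew-adjoint and act on orthogonal planes, so
$J+J^*=2I$ and $\|J\|\leq2\ell$. We have $\|\phi_v\|^2=2$. If $v\neq v'$ and $Q$
is the smallest dyadic interval containing both, then
$\langle\phi_v,\phi_{v'}\rangle=1+h(Q)/\ell$, and only the summand indexed by $Q$
contributes to $\langle\phi_v,(J-I)\phi_{v'}\rangle$. Hence
\[
    \psi(v,v'):=\langle\phi_v,J\phi_{v'}\rangle
    =(1+\operatorname{sign}(v-v'))\langle\phi_v,\phi_{v'}\rangle
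\]
has the stated range and support. Let $\mathbf V$ and $\hat{\mathbf V}$ be the
averages of the maps $\xi\mapsto\phi_{v_i}\otimes B_i\xi$ under $\pi$ and
$\hat\pi$. Then $P=\nu\hat{\mathbf V}^*J\hat{\mathbf V}$ and
$P+P^*=2\nu\hat{\mathbf V}^*\hat{\mathbf V}\succeq0$.

\emph{Accuracy.} The identity
\[
    \|(I+P)\xi\|^2=\|\xi\|^2+\|P\xi\|^2+2\nu\|\hat{\mathbf V}\xi\|^2
\]
shows that $R:=(I+P)^{-1}$ and $\Pi:=PR=I-R$ are contractions. The same identity
for $P^*$ and for $P^*/\ell$ gives
\begin{equation}
\label{eq:resolvent}
    \|R\hat{\mathbf V}^*\|\leq\nu^{-1/2},\qquad
    \|(I+P/\ell)^{-1}\hat{\mathbf V}^*\|\leq(\ell/\nu)^{1/2}.
\end{equation}
Since $(I-\Pi^\ell)P=\Pi+\cdots+\Pi^\ell$, we have
$\|(I-\Pi^\ell)(I+P/\ell)\|\leq3$. Also
$\hat V^*y=\hat{\mathbf V}^*(e_{Q_0}\otimes y)$. Therefore
$\|\Phi-\hat V^*\|\leq3(\ell/\nu)^{1/2}\leq C\ell/\sqrt L$. Together with the
variance bound $\E\|(\hat V-V)^*y\|^2\leq\|y\|^2/L$, this proves
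Eq.~\eqref{eq:accuracy}.

\emph{A moment bound.} For a Hilbert-space-valued function $f$ and
$1\leq n\leq3\ell$,
\begin{equation}
\label{eq:moment}
    \E\Big\|\sum_{i_1,\ldots,i_n}f(i_1,\ldots,i_n)
    \prod_{b=1}^n(\hat\pi-\pi)_{i_b}\Big\|^2
    \leq\Big(\frac{4en}L\Big)^n\max\|f\|^2\leq(64\nu)^{-n}\max\|f\|^2.
\end{equation}
To see this, write $\hat\pi-\pi$ as an average of $L$ independent centered
vectors of $\ell_1$ norm at most $2$, and expand the square into $L^{2n}$ terms.
Each term is at most $L^{-2n}4^n\max\|f\|^2$ in modulus, and it has mean zero if
some sample appears exactly once. The other terms use at most $n$ distinct
samples. Their number is at most $\binom Lnn^{2n}\leq(eLn)^n$ if $L\geq n$, and at
most $L^{2n}\leq(Ln)^n$ otherwise.

\emph{Noise removal.} Put $\mathbf E:=\hat{\mathbf V}-\mathbf V$ and
$\xi_k:=(\nu\mathbf E^*J\mathbf E)^k(\hat V-V)^*\mathsf A$. Expanding $P$ gives
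\[
    \Pi\xi_k=R\xi_{k+1}+\nu R\hat{\mathbf V}^*J\mathbf V\xi_k
    +\nu R\mathbf V^*J\mathbf E\xi_k.
\]
We apply this identity $\ell$ times. Since $R$ and $\Pi$ are commuting
contractions, Eq.~\eqref{eq:resolvent} yields
\begin{equation}
\label{eq:peel}
    \|\Phi\mathsf A\|_F\leq M_0+\|\xi_\ell\|_F+\sum_{k=0}^{\ell-1}
    \big(2\ell\sqrt\nu\,\|\mathbf V\xi_k\|_F
    +\nu\|\mathbf V^*J\mathbf E\xi_k\|_F\big).
\end{equation}
For a word $W$ of odd length $n$,
\[
    \|\mathbf VW\mathsf A\|_F^2=\|VW\mathsf A\|_F^2
    +\frac1\ell\sum_{h=1}^\ell\ \sum_{h(Q)=h}
    \Big\|\sum_{i:v_i\in Q}\pi_iB_iW\mathsf A\Big\|_F^2\leq2M_n^2.
\]
The inequality follows by attaching independent signs to the intervals of each
depth. Consequently, $\sqrt\nu\,\mathbf V\xi_k$ is $\nu^{n/2}$ times a sum as in
Eq.~\eqref{eq:moment}, with $n=2k+1$ and
$\max\|f\|\leq4^k\sqrt2M_n\leq2^nM_n$. The same is true of
$\nu\mathbf V^*J\mathbf E\xi_k$, with $n=2k+2$ and $\max\|f\|\leq4^{k+1}M_n=2^nM_n$.
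In both cases the root mean square is at most $4^{-n}M_n$. Finally,
Eq.~\eqref{eq:moment} with $n=2\ell+1$ gives
\[
    (\E\|\xi_\ell\|_F^2)^{1/2}
    \leq16^{-\ell}(12e\ell/L)^{1/2}\|\mathsf A\|_F\leq C2^{-\ell}\|\mathsf A\|_F.
\]
Substituting in Eq.~\eqref{eq:peel} and using Cauchy--Schwarz proves
Eq.~\eqref{eq:denoise}.
\end{proof}

\subsection{A self-bounding estimate}

In this subsection, fix $K,m\geq1$ and $\theta\in(0,1/2]$, and put
$\ell:=\lceil\log_2(2K)\rceil$ and $\beta_0:=K/\theta$. Let $\rho$ be a
$\beta_0$-expanding automorphism of $\Gamma$, and put $\tau:=\rho^5$.

A \emph{wave} is a random sequence $a(r)=w(r)\chi(\tau^r\gamma)$, $r\in\Z$. It
is specified by a frequency $\gamma\in\Gamma$ and a deterministic weight
$w:\Z\to\mathbb C$ with $|w|\leq1$ and at most $m$ nonzero values. A
\emph{dictionary} $\D$ is a nonempty finite family of waves $a_i$, with
frequencies $\gamma_i$ and weights $w_i$. Frequencies may repeat. We say that
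$x\in\mathbb C^{\D}$ has \emph{order $k$} if at most $k$ distinct frequencies
occur on its support. Define
\[
    \|x\|_*^2:=\sum_{\gamma}\Big(\sum_{i:\gamma_i=\gamma}|x_i|\Big)^2,\qquad
    Y_k(\D):=\sup_{\substack{x\text{ of order }k\\\|x\|_*\leq1}}
    \Big|\sum_{\gamma_i\neq\gamma_j}\bar x_ix_j\langle a_i,a_j\rangle\Big|,
\]
and write $Y:=Y_K$. We have $Y_1=0$ and $Y\leq Km$. For $x$ of order $K$,
\begin{equation}
\label{eq:upper}
    \Big\|\sum_ix_ia_i\Big\|^2\leq(m+Y(\D))\|x\|_*^2.
\end{equation}

\begin{proposition}
\label{prop:main}
There is a universal $\theta_0>0$ such that, if $\theta\leq\theta_0$, then every
dictionary and every $p\geq1$ satisfy
\[
    \|Y(\D)\|_{L^p}\leq
    C\big(\theta m+\theta^{-1}K\ell^4(\log(2K|\D|)+p)\big).
\]
\end{proposition}

Allowing arbitrary weights is what makes the proof close: the error of the
filter will be expressed through waves with new weights and frequencies.

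\begin{proof}
Put $H:=\log(2K|\D|)$. Define
$\deg\gamma:=\min\{t\in\Z:|\rho^{-t}\gamma|\leq1\}$ for $\gamma\neq0$, and
$\deg0:=-\infty$. Then $\deg\tau\gamma=\deg\gamma+5$. Since $\beta_0\geq K$, a
sum of at most $K$ elements of degree at most $t$ has degree at most $t+1$.

\paragraph{Step 1: Splitting the frequencies.}
Let $S\subset\Gamma$ have $k$ elements, where $2\leq k\leq K$. We claim that
there are a partition $S=S'\sqcup S''$ into parts of size at most $3k/4$ and a
point $c\in S'$ such that
\begin{equation}
\label{eq:split}
    \deg(\gamma'-c)-1\leq\deg(\gamma''-c)\leq\deg(\gamma''-\gamma')+1
    \qquad(\gamma'\in S',\ \gamma''\in S'').
\end{equation}
Let $\mathcal G_t$ be the graph on $S$ joining points whose difference has degree
at most $t$. Choose the least $t$ for which $\mathcal G_t$ has a component with
more than $k/2$ points. This component is a union of components of
$\mathcal G_{t-1}$, each of size at most $k/2$. Add these one at a time until
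their union $S'$ has at least $k/4$ points. Then $|S'|<3k/4$.

For $\gamma''\notin S'$, let $t''\geq t$ be least such that $\gamma''$ is
connected to $S'$ in $\mathcal G_{t''}$. For all $\gamma'\in S'$, we have
$t''\leq\deg(\gamma''-\gamma')\leq t''+1$. The lower bound holds because the two
points are not joined in $\mathcal G_{t''-1}$, and the upper bound follows by
summing along a path. Likewise, differences within $S'$ have degree at most
$t+1$. Thus Eq.~\eqref{eq:split} holds for any $c\in S'$.

Call $x',x''\in[0,\infty)^{\D}$ a \emph{separated pair of order $k$} if both have
order $k$ and $\|\cdot\|_*$ norm at most $1$, and if there is a frequency $c$ of
$\D$ with two properties. First, Eq.~\eqref{eq:split} holds for the frequencies
$\gamma'$ of $x'$ and $\gamma''$ of $x''$. Second, the numbers
$\deg(\gamma''-c)$ are finite and congruent modulo $5$. Let $X_k$ be the supremum
of $|\sum_{i,j}x_i''x_j'\langle a_i,a_j\rangle|$ over these pairs. Then
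\begin{equation}
\label{eq:recursion}
    Y_k(\D)\leq Y_{\lfloor3k/4\rfloor}(\D)+CX_k\qquad(2\leq k\leq K).
\end{equation}
Indeed, split the frequencies of $x$ as above, and note that $\|\cdot\|_*^2$ is
additive over the two parts. In the cross term, write each part as a combination
of four nonnegative vectors, and divide $S''$ into five residue classes.

\paragraph{Step 2: Symmetrization.}
A \emph{frame} is an ordered pair $(c,c')$ of distinct frequencies of $\D$. It
determines $d_0\in\Z$ and $u\in\{0,\ldots,4\}$ through $\deg(c'-c)=5d_0+u+3$.
Given a frame, put $\zeta_i:=\gamma_i-c$. Call $i$ \emph{admissible} if
$\deg\zeta_i=5d_i+u+3$ for an integer $d_i\geq d_0$, called its \emph{lag}. Fix a
finite interval $\mathcal I\subset\Z$ that contains $r$ and $r+d$ for every $r$
in the support of a weight and every lag $d$ of every frame. We work in
$\mathcal H:=\mathbb C^{\mathcal I\times\{0,1\}}$.

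By Bochner's theorem, there is a random character $h^\circ$ of $\Gamma$ with
$\E h^\circ(\gamma)=\exp(-|\gamma|^2)$. Its law is invariant under inversion
because this function is even. For $t\in\mathcal I$, take copies $h_t^\circ$ of
$h^\circ$ and uniform bits $\varepsilon_t\in\{0,1\}$, independent of each other
and of $\chi$. We call these variables \emph{auxiliary}, and $\Eaux$ averages over
them with $\chi$ fixed. For a given frame, set
\[
    h_t:=h_t^\circ\circ\rho^{-5t-u},\qquad
    \chi_{t,0}:=\chi\prod_{s\in\mathcal I,\ s>t}h_s^{\varepsilon_s},\qquad
    \chi_{t,1}:=\chi_{t,0}h_t.
\]
For each $t$, the substitution
\begin{equation}
\label{eq:swap}
    (\chi,h_t,\varepsilon_t)\longmapsto(\chi h_t,h_t^{-1},1-\varepsilon_t)
\end{equation}
preserves the joint law. It exchanges $\chi_{t,0}$ and $\chi_{t,1}$. It also fixes
$\chi h_t^{\varepsilon_t}$, and hence fixes $\chi_{s,0}$ and $\chi_{s,1}$ for all
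$s<t$.

Call a random vector $\xi\in\mathcal H$ \emph{balanced} if, for each $t$, the pair
$(\xi(t,0),\xi(t,1))$ is a function of $(\chi_{s,0},\chi_{s,1})_{s\leq t}$ whose two
values are exchanged when $\chi_{t,0}$ and $\chi_{t,1}$ are. Put
$\Sigma(\xi):=\sum_t(\xi(t,0)-\xi(t,1))$. For balanced $\xi$ and
$\lambda,\alpha>0$,
\begin{equation}
\label{eq:tail}
    \Pr\big[|\Sigma(\xi)|>2\lambda\|\xi\|^2+2\alpha/\lambda\big]\leq4e^{-\alpha}.
\end{equation}
To prove this, let $\Delta_t:=\operatorname{Re}(\xi(t,0)-\xi(t,1))$. By
Eq.~\eqref{eq:swap}, $\Delta_t$ is symmetric conditionally on the pairs before
time $t$. Since $\cosh x\leq e^{x^2/2}$, the conditional mean of
$\exp(\lambda\Delta_t-\lambda^2\Delta_t^2/2)$ is at most $1$. Using
$\sum_t\Delta_t^2\leq2\|\xi\|^2$, we get
$\E\exp(\lambda\operatorname{Re}\Sigma(\xi)-\lambda^2\|\xi\|^2)\leq1$. Now apply
Markov's inequality to $\pm\xi$ and $\pm\mathrm i\xi$.

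\paragraph{Step 3: The partial shifts.}
Fix a frame. For every index $j$ and every admissible $i$, define a vector
$\tilde a_j\in\mathcal H$ and an operator $B_i$ by
\begin{align*}
    \tilde a_j(r,\iota)&:=w_j(r)\chi_{r+d_0,\iota}(\tau^r\zeta_j),\\
    (B_i^*f)(r+d_i,\iota)&:=\tfrac12\,
    \overline{w_i(r)\chi_{r+d_i,\iota}(\tau^r\zeta_i)}\cdot
    \begin{cases}f(r,\iota),&d_i=d_0,\\ f(r,0),&d_i>d_0.\end{cases}
\end{align*}
Entries with zero weight are zero. Each row and column of $B_i$ has at most two
nonzero entries, of modulus at most $1/2$. Thus $B_i$ and $B_i^*$ are
contractions in both the Euclidean and the supremum norm. We need three further
facts.

\emph{(a) The vector $B_i^*\tilde a_j$ is balanced. If $\xi$ is balanced and
$d_i\geq d_{i'}$, then $B_i^*B_{i'}\xi$ is balanced.}
Put $t=r+d_i$, and let $f$ be $\tilde a_j$ or $B_{i'}\xi$. If $d_i=d_0$, then
$f(r,\cdot)$ depends on the pairs up to time $t$, and the exchange at time $t$
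swaps its two values. If $d_i>d_0$, then $f(r,0)$ depends only on earlier pairs,
except when $f=B_{i'}\xi$ and $d_{i'}=d_i$. In that case it equals
$\frac12w_{i'}(r)\sum_\iota\chi_{t,\iota}(\tau^r\zeta_{i'})\xi(t,\iota)$, which is
invariant under the exchange. In each case, the formula for $B_i^*$ proves the
claim.

\emph{(b) Fix the auxiliary variables. If both components $f(\cdot,\iota)$ are
waves of frequency $\zeta$, then the components of $B_i^*f$ are waves of
frequency $\tau^{-d_i}(\zeta-\zeta_i)$, and those of $B_if$ are waves of
frequency $\tau^{d_i}\zeta+\zeta_i$.}
This holds because $\chi_{t,\iota}/\chi$ depends only on the auxiliary variables
and can be absorbed into the weight. For the same reason, the components of
$\tilde a_j$ are waves of frequency $\zeta_j$.

\emph{(c) If $\deg\zeta_j\leq5d_0+u+4$ and $\deg(\zeta_j-\zeta_i)\geq5d_i+u+2$,
then}
\begin{equation}
\label{eq:gram}
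    |2\Eaux\Sigma(B_i^*\tilde a_j)-\langle a_i,a_j\rangle|\leq Cm/\beta_0.
\end{equation}
Indeed, if $\deg\zeta\leq5t+u+4$, then
\[
    \sum_{s>t}\E|h_s(\zeta)-1|\leq\sqrt2\sum_{s>t}|\rho^{-5s-u}\zeta|
    \leq\sqrt2\sum_{s>t}\beta_0^{-(s-t)}\leq3/\beta_0.
\]
The first inequality uses $\E|h^\circ(\gamma)-1|^2\leq2|\gamma|^2$, and the second
uses expansion. Apply this to $\tau^r\zeta_i$ with $t=r+d_i$, and to
$\tau^r\zeta_j$ with $t=r+d_0$. It follows that $2(B_i^*\tilde a_j)(r+d_i,\iota)$
differs from
\[
    \overline{a_i(r)}a_j(r)\,h_{r+d_i}(\tau^r(\zeta_j-\zeta_i))^\iota
\]
by at most $C/\beta_0$ in $\Eaux$-mean modulus. The second hypothesis gives
$|\rho^{-5d_i-u}(\zeta_j-\zeta_i)|\geq\beta_0$. For $\iota=1$, the last factor
therefore has mean in $[0,\exp(-\beta_0^2)]$. Summing over the support of $w_i$
proves Eq.~\eqref{eq:gram}.

For $0\leq n\leq2\ell$, let $\D_n$ be the family of components of all the vectors
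$\tilde a_j$ and $W_{i_1,\ldots,i_{n+1}}\tilde a_j$, over all frames, all $j$, and
all admissible $i_1,\ldots,i_{n+1}$. By (b), conditionally on the auxiliary
variables, $\D_n$ is a dictionary with at most $4|\D|^{n+4}$ members. (If there
is no frame, then $Y(\D)=0$ and there is nothing to prove.) Set
\[
    U:=m+\sum_{n=0}^{2\ell}4^{-n}Y(\D_n).
\]

\paragraph{Step 4: Approximating a cross term.}
Fix $\chi$ and a separated pair $(x',x'')$ of order $k$, with $x''\neq0$. Use the
frame $(c,c')$, where $c'$ is a frequency of $x''$ minimizing $\deg(c'-c)$. Every
$i$ in the support of $x''$ is admissible. By Eq.~\eqref{eq:split}, the
hypotheses of (c) hold for every such $i$ and every $j$ in the support of $x'$.

Since $\|x''\|_1\leq\sqrt k$, the numbers $\pi_i:=x_i''/\sqrt k$ extend to a
probability vector by placing the remaining mass on the zero operator. Let $v_i$
be the rank of $d_i$ among the distinct lags of $x''$, and give the zero operator
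label $1$. Put $y:=\sum_jx_j'\tilde a_j$ and $z:=V^*y$, with $V$ as in
Lemma~\ref{lem:filter}. By Eq.~\eqref{eq:gram},
\begin{equation}
\label{eq:cross}
    \Big|\sum_{i,j}x_i''x_j'\langle a_i,a_j\rangle\Big|
    \leq2\sqrt k\,\Eaux|\Sigma(z)|+C\theta mk/K.
\end{equation}

Now fix the auxiliary variables as well. We approximate $y$ by importance
sampling. Put $\mu_\gamma:=\sum_{j:\gamma_j=\gamma}x_j'$ and
$\kappa_j:=\lceil2/(\mu_{\gamma_j}+k^{-1/2})\rceil\in\{1,\ldots,2K\}$. Then
\begin{equation}
\label{eq:weights}
    \sum_j\frac{x_j'}{\kappa_j}
    \leq\frac12\sum_\gamma(\mu_\gamma^2+k^{-1/2}\mu_\gamma)\leq1,\qquad
    \sum_{j:\gamma_j=\gamma}x_j'\kappa_j\leq2+\mu_\gamma\leq3.
\end{equation}
Let $\hat y$ be the average of $L$ independent vectors, each equal to
$\kappa_j\tilde a_j$ with probability $x_j'/\kappa_j$ and to zero with the
remaining probability. These samples are independent of those defining $\Phi$,
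and $\Esam$ averages over both sets of samples. Let $\mathsf A$ be the matrix with
columns $(x_j'\kappa_j)^{1/2}\tilde a_j$. Then $\hat y$ has mean $y$ and covariance
at most $\mathsf A\mathsf A^*/L$. By Eqs.~\eqref{eq:upper} and~\eqref{eq:weights},
$\|y\|^2\leq2U$ and $\|\mathsf A\|_F^2\leq6km$. The key estimate is
\begin{equation}
\label{eq:words}
    M_n^2\leq12(m+Y(\D_n))\qquad(0\leq n\leq2\ell).
\end{equation}

To prove it, fix $i_1,\ldots,i_n$, and let $\zeta_{ij}$ be the frequency of
$W_{i_1,\ldots,i_n,i}\tilde a_j$. Words containing the zero operator can be
ignored. By (b), the frequency $\zeta$ of $W_{i_1,\ldots,i_n}\tilde a_j$ is an
injective function of $\gamma_j$. Moreover, $\zeta_{ij}$ equals
$\tau^{-d_i}(\zeta-\zeta_i)$ for even $n$ and $\tau^{d_i}\zeta+\zeta_i$ for odd $n$.
Suppose that $\gamma_i\neq\gamma_{i'}$. If $d_i=d_{i'}$, then
$\zeta_{ij}\neq\zeta_{i'j}$ for all $j$. If $d_i\neq d_{i'}$, then
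$\zeta_{ij}=\zeta_{i'j}$ for at most one value of $\gamma_j$, because expansion
makes $\tau^d-\tau^{d'}$ injective for $d\neq d'$. By Eq.~\eqref{eq:weights},
\[
    \sum_jx_j'\kappa_j\sum_{i,i':\ \zeta_{ij}=\zeta_{i'j}}\pi_i\pi_{i'}
    \leq3k\sum_{\gamma_i=\gamma_{i'}}\pi_i\pi_{i'}
    +3\sum_{\gamma_i\neq\gamma_{i'}}\pi_i\pi_{i'}\leq6.
\]
The last inequality uses $\|x''\|_*\leq1$. For fixed $j$, the frequency
$\zeta_{ij}$ depends on $i$ only through $\gamma_i$. Each of the two components of
$\sum_ic_i\pi_iW_{i_1,\ldots,i_n,i}\tilde a_j$ is therefore a combination of order
$k$ from $\D_n$, whose squared $\|\cdot\|_*$ norm is at most the inner sum on the
left. Applying Eq.~\eqref{eq:upper} proves Eq.~\eqref{eq:words}.

For $0\leq b<\ell$, let $z_b:=\Phi\hat y$, formed with $L=2^b$ samples of each
kind. Let $z_\ell:=\hat V^*\hat y$, formed with $L=2^\ell\geq k$, and let
$z_{-1}:=0$. Then
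\begin{equation}
\label{eq:approx}
    \Esam z_\ell=z,\qquad
    \Esam\|z_b-z\|^2\leq C\ell^2U2^{-b}\quad(-1\leq b\leq\ell).
\end{equation}
For $b=-1$, this is $\|z\|\leq\|y\|$. For $0\leq b<\ell$, the mean squared error is
at most $\Esam\|(\Phi-V^*)y\|^2+L^{-1}\Esam\|\Phi\mathsf A\|_F^2$, and we apply
Lemma~\ref{lem:filter}, Eq.~\eqref{eq:words}, and $4^{-\ell}\leq1/k$. For
$b=\ell$, the same decomposition with $\hat V^*$ in place of $\Phi$ gives at most
$L^{-1}(\|y\|^2+M_0^2+L^{-1}\|\mathsf A\|_F^2)\leq CU/L$.

\paragraph{Step 5: Chaining.}
The formula for $z_b$ is determined by a \emph{record of level $b$}. A record
consists of a frame, $2^b$ admissible indices with labels in
$\{1,\ldots,2^\ell\}$ ordered as their lags, and $2^b$ indices with weights in
$\{1,\ldots,2K\}$. Any sample may also be zero. There are at most $\exp(C2^bH)$
records of level $b$, and this set is deterministic.

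The random vector defined by a fixed record is balanced. By (a),
$\hat V^*\hat y$ is balanced. By (a) and the support of $\psi$, the operator $P$
preserves balanced vectors. The same holds for
\[
    (I+P)^{-1}=\epsilon\sum_{n\geq0}(I-\epsilon(I+P))^n,\qquad
    \epsilon:=(1+4\nu)^{-2}.
\]
The series has deterministic coefficients. It converges because $P+P^*\succeq0$
and $\|P\|\leq4\nu$ imply $\|I-\epsilon(I+P)\|^2\leq1-\epsilon$.

Put $\lambda:=\theta/(\ell^3\sqrt K)$, and let $C_1$ be a large universal
constant. Let $\Xi\geq0$ be the least number such that
\begin{equation}
\label{eq:uniform}
    |\Sigma(\xi)|\leq2^{b+1}\lambda\|\xi\|^2+2\lambda^{-1}(C_1H+\Xi)
\end{equation}
whenever $0\leq b\leq\ell$ and $\xi$ is the difference of the vectors defined by
two records of levels $b$ and $b-1$ with a common frame. At level $-1$, the only
vector is $0$. The variable $\Xi$ does not depend on $k$ or on the separated pair.
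For $s>0$, apply Eq.~\eqref{eq:tail} with parameters $2^b\lambda$ and
$\alpha=2^b(C_1H+s)$, and sum over levels and pairs of records. This gives
$\Pr[\Xi>s]\leq e^{-s}$, so $\|\Xi\|_{L^p}\leq p$.

Since Eq.~\eqref{eq:uniform} holds for all records at once, we may average it over
the samples. Thus
\[
    |\Sigma(z)|=\Big|\sum_{b=0}^\ell\Esam\Sigma(z_b-z_{b-1})\Big|
    \leq C\ell\big(\lambda\ell^2U+\lambda^{-1}(H+\Xi)\big).
\]
The equality uses the first part of Eq.~\eqref{eq:approx}, and the inequality uses
the second. By Eq.~\eqref{eq:cross} and $U\geq m$,
\[
    X_k\leq C\sqrt{k/K}\;\Eaux\big[\theta U+\theta^{-1}K\ell^4(H+\Xi)\big].
\]
The factors $\sqrt{k/K}$ decay geometrically along Eq.~\eqref{eq:recursion}.
Summing them and applying Jensen's inequality to $\Eaux$ gives
\begin{equation}
\label{eq:self}
    \|Y(\D)\|_{L^p}\leq C\theta m+C\theta^{-1}K\ell^4(H+p)
    +C\theta\sum_{n=0}^{2\ell}4^{-n}\|Y(\D_n)\|_{L^p}.
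\end{equation}

\paragraph{Step 6: Closing the estimate.}
Define
\[
    F(\D):=\theta m+\theta^{-1}K\ell^4(\log(2K|\D|)+p),\qquad
    \Theta:=\sup_{\D}\frac{\|Y(\D)\|_{L^p}}{F(\D)},
\]
where the supremum runs over all dictionaries. It is finite because $Y\leq Km$.
The bound $|\D_n|\leq4|\D|^{n+4}$ gives $F(\D_n)\leq(n+6)F(\D)$. The auxiliary
variables are independent of $\chi$, so conditioning on them shows that
$\|Y(\D_n)\|_{L^p}\leq(n+6)\Theta F(\D)$. Eq.~\eqref{eq:self} now gives
$\Theta\leq C+C\theta\Theta$. For $\theta\leq\theta_0:=\min\{1/2,1/(2C)\}$, it
follows that $\Theta\leq2C$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\theta:=c_0\delta$, where $c_0\leq\theta_0$ is a small universal constant. Put
$q:=\lceil\log(K/\theta)/\log\beta\rceil$. Then $\rho:=\sigma^q$ is
$(K/\theta)$-expanding, and $\tau=\sigma^{5q}$. For $0\leq b<5q$, let
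$\Omega_b:=\{r:5qr+b\in\Omega\}$. If this set is nonempty, let $\D^{(b)}$ be the
dictionary with weight $\mathbf 1_{\Omega_b}$ and frequencies $\sigma^b\gamma$,
$\gamma\in\Lambda$. Its frequencies are distinct, so $\|\cdot\|_*=\|\cdot\|_2$.
The columns of $A$ have norm one, and hence $m\delta_K(A)\leq\sum_bY(\D^{(b)})$.
Applying Proposition~\ref{prop:main} with $|\Omega_b|$ in place of $m$ gives
\[
    \|\delta_K(A)\|_{L^p}\leq
    C\theta+\frac{CqK\ell^4(\log(2KN)+p)}{\theta m}.
\]
Take $p:=\max\{1,\log(1/\eta)\}$ and recall that $K\leq N$. The right side is at
most $\delta/e$ if $c_0$ is small enough and the constant in the hypothesis is
large enough. Markov's inequality gives
$\Pr[\delta_K(A)>\delta]\leq e^{-p}\leq\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The dual map $\hat T\gamma:=\gamma\circ T$ is injective on $\hat G$. It therefore
extends to an automorphism of the direct limit
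$\Gamma:=\bigcup_{t\in\Z}\Gamma_t$, where $\Gamma_t:=\hat T^{-t}\hat G$. These
subgroups increase with $t$, and exactness says that their intersection is
trivial. Put $\sigma:=\hat T^{-1}$, $\beta:=eK/\delta$, and
$|\gamma|:=\beta^{\min\{t:\gamma\in\Gamma_t\}}$, with $|0|:=0$. This function is
even and subadditive, and $|\sigma\gamma|=\beta|\gamma|$. Moreover,
\[
    e^{-|\gamma|^2}=\sum_{t\in\Z}
    \big(e^{-\beta^{2t}}-e^{-\beta^{2t+2}}\big)\mathbf 1_{\Gamma_t}(\gamma)
\]
is a convex combination of indicators of subgroups, so it is positive definite.
A Haar-random character $\chi$ of $\Gamma$ restricts to a Haar-random character of
$\hat G$, that is, to a Haar-random point $\omega\in G$. Since
$\gamma(T^r\omega)=\chi(\sigma^{-r}\gamma)$, the claim is
Theorem~\ref{thm:general} for the row set $-\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
Let $\Gamma:=\mathbb Q^D$ and $\sigma:=T^\top$. Suppose first that $T$ is ergodic.
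Let $P_+$ be the spectral projection of $\sigma$ for the eigenvalues of modulus
greater than $1$. We recall the classical reason that $P_+$ is injective on
$\Gamma$. The space $\Gamma\cap\ker P_+$ is rational and $\sigma$-invariant. The
characteristic polynomial of $\sigma$ on it is monic with integer coefficients,
and its roots are nonzero and lie in the closed unit disc. By Kronecker's
theorem they are roots of unity, so the space is trivial.

Choose $\beta>1$ below the moduli of all eigenvalues outside the unit disc, and
put
\[
    |\gamma|^2:=\sum_{s\geq0}\beta^{2s}\|\sigma^{-s}P_+\gamma\|^2.
\]
The series converges to a nonnegative quadratic form that is positive on
$\Gamma\setminus\{0\}$. Hence $|\cdot|$ is even and subadditive, and
$\exp(-|\gamma|^2)$ is positive definite. Shifting the index gives
$|\sigma\gamma|\geq\beta|\gamma|$. Restricting $\chi$ to $\Z^D$ and applying
Theorem~\ref{thm:general} proves the first assertion, with
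$C_T=C(1+1/\log\beta)$.

If $T$ is not ergodic, then $\sigma^q\gamma=\gamma$ for some $q\geq1$ and some
nonzero $\gamma\in\Z^D$. The $q+1$ columns indexed by
$\Lambda:=\{0,\gamma,\ldots,q\gamma\}$ are all $q$-periodic in $r$, so they are
linearly dependent. Thus $\delta_{q+1}(A_{\Omega,\Lambda}(\omega))\geq1$ for every
$\Omega$ and $\omega$.
\end{proof}

\end{document}
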